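# Learning zero-suppressed binary decision diagrams with subquadratically many queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best known algorithms for learning a zero-suppressed binary decision diagram (ZDD) with $n$ nodes ask $n$ equivalence queries and a quadratic number of membership queries. We show that $O(n)$ equivalence queries and $O(n^2/\log n)$ membership queries suffice, for a universe of any size, with hypotheses of size $O(n^{1+\epsilon})$. No learner with polynomial-size hypotheses, even a randomized one, can improve this total by more than a constant factor. Our optimal learner takes exponential time. We also give a randomized polynomial-time learner that asks $o(n^2)$ queries in total.

**Keywords:** Zero-suppressed binary decision diagrams; Query learning; Query complexity

## 1. Introduction

*Zero-suppressed binary decision diagrams (ZDDs)* (Minato, 1993) are a standard compressed representation of families of sets. We ask how many queries are needed to identify a ZDD in the model of Angluin (1987). A learner may test a single set by a *membership query (MQ)*. It may also submit a ZDD by an *equivalence query (EQ)*, and it receives a counterexample if that ZDD is wrong.

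Let $n$ be the size of the target and $m$ the number of variables. Gavaldà and Guijarro (1995) learned ordered binary decision diagrams in polynomial time. Nakamura (2005) brought the cost down to $n$ EQs and $2n(\lceil\log m\rceil+3n)$ MQs, using the classification trees of Kearns and Vazirani (1994) and the counterexample analysis of Rivest and Schapire (1993). Mizumoto et al. (2017) adapted this method to ZDDs and obtained $n$ EQs and $n(\lfloor\log m\rfloor+4n)$ MQs. The more recent bound of Nakamura (2024) for multi-terminal diagrams has the same leading term $4n^2$. For finite automata, lower bounds on the combined number of queries are due to Balcázar et al. (1997) and Kruger et al. (2023). We know of no earlier $o(n^2)$ worst-case bound for learning any of these diagrams with hypotheses of polynomial size.

In this paper we break the quadratic bound by leaving nodes unmerged on the few levels where merging is expensive. With hypotheses $2^k$ times as large as the target, where $2\le k=O(\log n)$, the optimal total number of queries turns out to be $\Theta(n^2/k)$, and it is attained with $O(n)$ EQs (Theorems 4 and 9). In particular, it is $\Theta(n^2/\log n)$ for hypotheses of size $n^c$, for every constant $c>1$. This learner is not time-efficient. In randomized polynomial time, we achieve $O(n)$ EQs and $\epsilon n^2+O(1)$ MQs for every fixed $\epsilon>0$, and also $o(n^2)$ queries in total (Theorem 8). None of the query bounds depends on $m$.

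Our learners use larger hypotheses and more EQs than that of Mizumoto et al. The former is necessary by Theorem 9. For deterministic learners, the latter is necessary by Proposition 10.

## 2. Preliminaries

The universe is $X=\{1,\dots,m\}$, and its elements are called *levels*. We identify $y$ with $\{y\}$. For sets $p$ and $s$, we write $p<s$ if every element of $p$ is smaller than every element of $s$, and in that case $ps$ denotes $p\cup s$. Logarithms are binary, and $\tilde O$ hides powers of $\log n$.

### 2.1. Zero-suppressed binary decision diagrams

A ZDD is a rooted acyclic graph with two terminals $\bot$ and $\top$, which we identify with 0 and 1. Each internal node has a level, a 0-edge and a 1-edge, and levels increase along paths. A path to $\top$ represents the set of levels at which it takes 1-edges. The *size* of a ZDD is its number of internal nodes.

Let $D_*$ be the target, let $f$ be the indicator function of its family, and let $w_y$ be its number of nodes at level $y$. For a node $v$, let $f_v$ be the indicator of the family represented by the paths from $v$. For a set $p$, let $f_p(s)=f(ps)$ if $p<s$, and $f_p(s)=0$ otherwise. We describe our algorithms as if an upper bound $n$ on the size of $D_*$ were given. Section 6 removes this assumption.

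**Lemma 1**

1. *For every set $p$ there is a node $\nu(p)$ with $f_p=f_{\nu(p)}$. If $\max p=y$, then $\nu(p)$ can be taken to be $\bot$ or the 1-child of a node at level $y$.*
2. *For $p<y$, the restriction of $f_p$ to subsets of $\{y,\dots,m\}$ is represented by a terminal or by a node of level at least $y$. This node has level $y$ if $f(pr)=1$ for some $r$ with $\min r=y$.*
3. *For every integer $1\le B\le n$, the nodes can be partitioned into $O(n/B)$ groups so that for any $v,v'$ in one group, the set $\{\min t \mid t\ne\emptyset,\ f_v(t)\ne f_{v'}(t)\}$ has at most $B$ elements.*

**Proof** For (1) and (2), follow $p$ from the root, and take $\bot$ if an element of $p$ is skipped.

For (3), the 0-edges and one extra edge between the terminals form a tree. Cut a closed walk around this tree, of length at most $2(n+1)$, into pieces of length at most $B$, and assign each node to a piece containing it. For nodes $v,v'$ of one piece, at most $B$ internal nodes lie on exactly one of the two paths of 0-edges starting at $v$ and $v'$. Finally, $f_v(t)$ is determined by $t$ and by the node of level $\min t$, if any, on the path of 0-edges from $v$. ■

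### 2.2. Query learning

An MQ on $x$ returns $f(x)$. An EQ on a ZDD $H$, with the same order as $D_*$, returns either Yes or a set $x$ with $H(x)\ne f(x)$. The target is fixed in advance, but the choice of counterexample may depend on the whole past.

We use an auxiliary kind of algorithm, which we call a *predictor*. It may ask MQs, and it maintains a function $F:2^X\to\{0,1\}$ that it can evaluate without queries. Whenever it is given a *mistake*, that is, a set $x$ with $F(x)\ne f(x)$, it updates $F$. The function $F$ need not have a small ZDD.

## 3. Data Structures for Learning ZDDs

Our learner turns the function of a predictor into a ZDD, using the trees of Section 3.1. Sections 3.2–3.4 are needed only for the polynomial-time predictor.

### 3.1. Classification Trees

A *classification tree* is a binary tree whose internal nodes carry sets called *tests*. To *sift* a set $p$, we start at the root and follow the branch $f_p(t)$ at each test $t$, using MQs. If $p$ sifts to a leaf $q$ and we know $r$ with $f_p(r)\ne f_q(r)$, we may *split* this leaf. It is then replaced by the test $r$, with leaves $p$ and $q$ on the appropriate branches.

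As in Mizumoto et al. (2017), the learner has a tree $S_y$ for each level $y$. One leaf is a special symbol $\mu$. The others are sets $q<y$, and they form a collection $U_y$, initially empty. If $p<y$ sifts to $\mu$, and $f(pr)=1$ with $\min r=y$, we may *split $\mu$*. It is then replaced by the test $r$, with 0-child $\mu$ and 1-child $p$.

The learner has an integer parameter $k\ge1$. A level $y$ is *full* if $|U_y|\ge n/k$.

### 3.2. States and Scales

The polynomial-time predictor appends an end marker $m+1$ to every input. This adds one node to the target, which we count in $n$.

The predictor keeps a set $Y$ of levels known to occur in the target, initially $\{m+1\}$. For each $y\in Y$ it has a classification tree $T_y$ without $\mu$, initially the single leaf $\{y\}$. The leaves of $T_y$ are sets with maximum $y$, and they form a collection $V_y$. These leaves and the set $\emptyset$ are called *states*. We ask $f(q)$ whenever a state $q$ is created. If $t$ is a test of $T_y$, we call $yt$ a *question of level $y$*. Thus the values of $f_p$ on the questions of level $y$ determine where $py$ sifts.

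Fix an integer $K\ge2$ and define
$$h_0=K,\qquad k_{j+1}=h_j^5,\qquad h_{j+1}=4^{k_{j+1}},\qquad J=4k_1,\qquad \delta=1/\lceil\sqrt n\,\rceil .$$
We assume that $n$ is large and that
$$h_{J+2}\le\log n. \tag{1}$$
Let $L_0=\emptyset$, and let $L_j=\{y\in Y \mid |V_y|\ge n/k_j\}$ for $1\le j\le J+2$. These sets are nested and grow with time. The levels in $L_1$ are called *wide*.

### 3.3. Guess Tables

For $0\le j\le J$, the *guess table* $G_j$ has a row for every set $pu$, where $p$ is a state and $u\subseteq L_j$. It contains every question whose level is outside $L_{j+1}$ just after the question is created. For a row $p$ and a question $t$, it holds either the known value $f_p(t)$ or a guess. A guess that is reported to be wrong is an *error* of $G_j$.

Guesses come from a weighted vote of other rows, as in Goldman and Warmuth (1995). Voters may abstain, as in Freund et al. (1997).

Each new row becomes a *landmark* with probability $h_j^{-2}$. All present and future entries of a landmark are asked. Any other row $p$ takes the landmarks existing at its creation as its *experts*. It gives each of them a private weight, initially 1, and initially regards each as *awake* at all levels. On an unknown entry $(p,t)$ with $t$ of level $y$, each expert $\lambda$ awake at $y$ votes for $f_\lambda(t)$.

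- If no expert is awake, the entry is asked.
- If both values get at least a $\delta$ fraction of the voting weight, the entry is asked. The weights of the correct voters are multiplied by $1+\delta/2$. The wrong voters have their weights halved and fall asleep at $y$ for good.
- Otherwise the guess is the weighted majority. If an error is reported, the weights of the correct voters are multiplied by $1/(4\delta)$, and those of the wrong voters are halved. From then on, all entries of row $p$ at level $y$ are asked, without weight updates.

After $h_j^3+7$ errors in a row, all its present and future entries are asked.

Let $q$ be a state and let $s=y_1\cdots y_it>q$, where $y_1,\dots,y_i\in Y$ are not wide and $t$ is a question of a non-wide level. Put $q_0=q$, and let $q_l$ be the leaf of $T_{y_l}$ selected by the entries of row $q_{l-1}$ in $G_0$. The *estimate* $\mathrm{est}(q,s)$ is the entry $(q_i,t)$ of $G_0$.

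If we know that $\mathrm{est}(q,s)\ne f_q(s)$, we can run the following procedure **Repair**$(q,s)$.

1. Ask $f_{q_i}(t)$. If it differs from the estimate, report this error to $G_0$ and stop.
2. Otherwise $f(q_0s)\ne f(q_it)$. By binary search find $l$ with $f(q_{l-1}y_lr)\ne f(q_lr)$, where $r=y_{l+1}\cdots y_it$.
3. Sift $q_{l-1}y_l$. If an answer contradicts $G_0$, report the error. Otherwise we reach $q_l$ and split it by $r$.

A *progress step* is an error of $G_0$ or a split in some $T_y$. Every call of Repair makes one.

### 3.4. Pointer Tables

Guess tables are affordable only when their levels are narrow compared with their number of rows. Pointer tables handle levels of intermediate width.

For $1\le j\le J$, the *pointer table* $P_j$ has items and columns.

- An *item* is a set $pu$ whose maximum lies in $L_{j+1}\setminus L_1$, where $p$ is a state and $u\subseteq L_{j+1}$ may be empty.
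- A *column* is a pair $(u,t)$, identified with the set $ut$, where $u\subseteq L_{j+2}\setminus L_1$ and $t>u$ is a question of a non-wide level.

Some columns $s$ are *marked*, and $f_e(s)$ is then asked for all present and future items $e$. A *cell* is a maximal set of items with the same maximum and the same values on the marked columns.

An item is initially *open* and may become *settled*. A settled item $e$ *admits* certain states. At most one admitted state is its *pointer*. Every other admitted state $q$ is *refuted*, meaning that we store some $r$ with $f_e(r)\ne f_q(r)$. Let $a=n^{3/4}$. The table obeys five rules.

**R1.** An open item whose cell has fewer than $a$ items is settled *without a key*.

**R2.** Each cell with at least $a$ items has a *default* for each column $s$. It is the majority of $f_e(s)$ over $C\lceil\log n\rceil$ independent uniform items $e$ of the cell, for a large constant $C$. A default is drawn as soon as it is required. All defaults are drawn anew whenever a column is marked.

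**R3.** An *error* of $P_j$ is a report that, for an open item $e$ and a column $s>e$, the default differs from $f_e(s)$. Then $e$ is settled *with key* $s$, and $s$ is marked with probability $\delta$.

**R4.** Let $e$ be settled, and let $q$ be a state in its cell that $e$ has not admitted. Suppose that $e$ has no key, or has a key $s$ with $\mathrm{est}(q,s)=f_e(s)$.

- If there is a key, ask $f_q(s)$. If this differs from the estimate, call Repair$(q,s)$ and stop.
- Otherwise $e$ admits $q$. If $e$ has no pointer, $q$ becomes its pointer. If it has one, ask $f_e$ on the test of $T_{\max e}$ that separates $q$ from the pointer. The state that agrees with $e$ becomes the pointer, and the other is refuted.

**R5.** If no other rule applies and a settled item $e$ has no pointer, we *audit* it. Sift $e$ in $T_{\max e}$, reaching $q$. If $e$ has a key $s$, ask $f_q(s)$. If $q$ is refuted, lies in another cell, or differs from $e$ on the key, split $q$ by a set that distinguishes it from $e$. Otherwise call Repair$(q,s)$.

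Whenever $L_1$ grows, all pointer tables are rebuilt from scratch. We call the time between two rebuildings a *period*. The trees and guess tables are never rebuilt.

### 3.5. Invariant Properties

**Lemma 2** *The following hold at all times.*

1. *$|U_y|\le w_y$. Hence at most $k$ levels are full.*
2. *$|V_y|\le w_y+1$. Hence there are at most $2n+1$ states and $n$ questions. Moreover, $|L_j|\le2k_j$ for $j\ge1$, each $L_j$ has at most $h_j$ subsets, and no $L_j$ contains $m+1$.*
3. *Every audit is well defined and makes a progress step.*

**Proof** Splits preserve the property that every leaf other than $\mu$ sifts to itself. Two such leaves are therefore distinguished by the test at their lowest common ancestor. In $S_y$, the path to $\mu$ takes only 0-branches, and its tests have minimum $y$. So every $q\in U_y$ satisfies $f(qr)=1$ for some $r$ with $\min r=y$. Claims (1) and (2) now follow from Lemma 1, since $w_y\ge1$ for $y\in Y$.

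For (3), only the last case of R5 needs checking. There $q$ is neither refuted nor the pointer, so it has not been admitted. It lies in the cell of $e$, yet R4 does not apply. Hence $e$ has a key $s$, and $\mathrm{est}(q,s)\ne f_e(s)=f_q(s)$, as Repair requires. ■

## 4. Algorithm

Algorithm 1 works with any predictor. Sections 4.3 and 4.4 supply two.

**Algorithm 1: Learning ZDDs from a predictor**
```
Start the predictor, and let every S_y be the single leaf μ;
loop
    Let H := Build-Hypothesis(F);
    if EQ(H) = Yes then output the reduced form of H and stop;
    call Update-Hypothesis on the counterexample;
end
```

### 4.1. Building a Hypothesis

We construct $H$ from the top, without queries. We keep a list of *dangling edges*, each labeled with a set. At first there is just one, labeled $\emptyset$, which will point to the root. Creating a node $(y,q)$ at level $y$ adds its 0-edge, labeled $q$, and its 1-edge, labeled $qy$, to the list.

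For $y=1,\dots,m$, we treat each edge that is dangling when we arrive at level $y$. Let $p$ be its label.

- If $y$ is full, attach the edge to a new node $(y,p)$.
- Otherwise, pass $p$ down $S_y$ using $F(pt)$ in place of $f(pt)$. If it reaches $\mu$, leave the edge dangling. If it reaches $q\ne\mu$, attach the edge to $(y,q)$, creating this node if necessary.

Finally, each remaining edge with label $p$ is attached to the terminal $F(p)$.

### 4.2. Updating the Hypothesis

Follow the counterexample $x$ in $H$ until it is accepted or rejected. Let $(y_1,q_1),\dots,(y_l,q_l)$ be the visited nodes at non-full levels, entered by edges labeled $p_1,\dots,p_l$. Put $r_i=x\cap\{y_i,\dots,m\}$, $x_0=x$ and $x_i=q_ir_i$.

Nodes at full levels keep the label of the incoming edge, so $x_{i-1}=p_ir_i$. Likewise $x_l=pr$, where $p$ labels the last edge taken and $r$ is the unread part of $x$. We ask $f(x_l)$.

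(Case 1) Suppose $f(x_l)\ne H(x)$ and $r=\emptyset$. Then $H(x)=F(p)$, so we give the mistake $p$ to the predictor.

(Case 2) Suppose $f(x_l)\ne H(x)$ and $r\ne\emptyset$. The last edge skips the level $y=\min r$. Hence $y$ is not full, $F$ led $p$ to $\mu$ in $S_y$, and $f(pr)=1$. We sift $p$ in $S_y$. If an answer contradicts $F$, we give this mistake to the predictor. Otherwise we split $\mu$ by $r$.

(Case 3) Suppose $f(x_l)=H(x)\ne f(x_0)$. Binary search finds $i$ with $f(p_ir_i)\ne f(q_ir_i)$. We sift $p_i$ in $S_{y_i}$. If an answer contradicts $F$, we give this mistake to the predictor. Otherwise we reach $q_i$ and split it by $r_i$.

### 4.3. The Halving Predictor

Our first predictor is the halving algorithm (Littlestone, 1988) with MQs on balanced points, an idea of Bshouty et al. (1993). We rename levels to avoid any dependence on $m$.

A *candidate* is a family of subsets of $\{1,\dots,n\}$ that has a ZDD of size at most $n$ under some order. The predictor keeps a set $Y$ of discovered levels, initially empty, and names them $1,2,\dots$ in order of discovery. Every candidate thus assigns a value to each $x\subseteq Y$.

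Let $\gamma=(n+2)^{-1/3}$. While some $x\subseteq Y$ gets each value from at least a $\gamma$ fraction of the remaining candidates, we ask $f(x)$ and discard the wrong candidates. Then $F(x)$ is the majority value if $x\subseteq Y$, and 0 otherwise.

On a mistake $x\subseteq Y$, we discard the wrong candidates. On a mistake $x\not\subseteq Y$, we have $f(x)=1$, so all elements of $x$ occur in $D_*$, and we add them to $Y$. In both cases we resume the loop.

### 4.4. The Polynomial-Time Predictor

This predictor applies the rules of Sections 3.3 and 3.4 until none is applicable. Every settled item then has a pointer, and the cell of every open item has defaults. If $x\not\subseteq Y$, then $F(x)=0$, and a mistake enlarges $Y$ as above.

Let $x\subseteq Y$, including its end marker. A *gap* is the set of elements of $x$ strictly between two consecutive wide elements of $x$. A gap *blocks* $j$ if it is contained in $L_{j+2}$ but not in $L_j$. There are fewer than $2k_1$ gaps, and each blocks at most two indices. So some $j\in\{1,\dots,J\}$ is unblocked, and we fix the least one.

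We read $x$ in steps, starting from the state $\emptyset$. Let $p$ be the current state and $r\ne\emptyset$ the unread part.

**(a)** If $y=\min r$ is not wide, read $y$ and move to the leaf of $T_y$ selected by row $p$ of $G_0$.

Otherwise, let $u$ be the longest initial segment of $r$ that lies in $L_j$ and ends with a wide level. Let $z$ be the next element of $r$. It exists because of the end marker, and it is not wide.

**(b)** If $z\notin L_{j+1}$, read $uz$ and move to the leaf of $T_z$ selected by row $pu$ of $G_j$.

**(c)** If $z\in L_{j+1}$ and the item $e=puz$ of $P_j$ is settled, read $uz$ and move to its pointer.

**(d)** If $z\in L_{j+1}$ and $e$ is open, let $y$ be the first element after $z$ outside $L_{j+2}$. Let $u'$ consist of the elements of $r$ strictly between $z$ and $y$. Read $uzu'y$ and move to the leaf of $T_y$ selected by the defaults of the cell of $e$ on the columns $u't$, where $t$ ranges over the questions of level $y$.

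The sets in (d) are indeed columns. If $u'$ contained a wide level, the gap following $u$ would lie in $L_{j+2}$, and hence in $L_j$. This would contradict the maximality of $u$.

We define $F(x)=f(q)$, where $q$ is the final state.

Suppose that $x$ is a mistake. The values of $f(pr)$ at the start and at the end of this walk differ. Binary search finds a step that goes from $p$ to $q$, reads $b$, and leaves $r$ unread, such that $f_{pb}(r)\ne f_q(r)$. If the step is of type (c), the pointer $q$ becomes refuted, and an audit follows at once. Otherwise we sift $pb$ in $T_{\max b}$. If an answer contradicts a guess or default used in the step, we report this error to its table. If not, we reach $q$ and split it by $r$.

## 5. Example Run

We illustrate Algorithm 1 on the family $\{\{1,2\},\{2,3\}\}$, with $n=4$ and $k=2$. Suppose that the predictor's function $F$ accepts only $\{1,2\}$.

The first hypothesis is $\bot$. The counterexample $\{1,2\}$ leads to Case 2 and puts $\emptyset$ into $U_1$. Given again, it puts $\{1\}$ into $U_2$. The counterexample $\{2,3\}$ then puts $\emptyset$ into $U_2$. Level 2 is now full, so $S_2$ is never consulted again.

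Given a second time, $\{2,3\}$ puts $\{2\}$ into $U_3$, with the test $\{3\}$. The next hypothesis still rejects $\{2,3\}$, because $F$ leads $\{2\}$ to $\mu$ in $S_3$. This time sifting exposes $\{2,3\}$ as a mistake of $F$. Once the predictor corrects this value, the hypothesis is right.

## 6. Correctness and Efficiency

Algorithm 1 stops only on the answer Yes, so its output is always correct. It remains to bound its cost.

### 6.1. The Query-Optimal Learner

**Lemma 3** *If the predictor receives $E$ mistakes and asks $M$ MQs, then Algorithm 1 asks at most $E+n+1$ EQs and at most $M+(E+n)(n/k+\log n+2)$ MQs. Its hypotheses have size less than $(n+1)2^k$.*

**Proof** Every counterexample yields a mistake or enlarges some $U_y$. The latter happens at most $n$ times by Lemma 2. In Section 4.2 we have $l\le n$, since each $U_{y_i}$ is nonempty. An update therefore costs one MQ on $x_l$, at most $\lceil\log n\rceil$ MQs for the binary search, and one sift at a non-full level. That sift takes fewer than $n/k$ MQs.

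At most $n$ nodes of $H$ lie at non-full levels, and each increases the number of dangling edges by at most one. A full level doubles that number. So the $i$th full level has at most $(n+1)2^{i-1}$ nodes, and the size of $H$ is at most $n+(n+1)(2^k-1)$. ■

**Theorem 4** *For every integer $k\ge1$, a deterministic algorithm learns every ZDD of unknown size $n$ with $O(n)$ EQs and $O(n^2/k+n^{4/3}\log n)$ MQs, using hypotheses of size at most $n2^{k+1}$. For every fixed $\epsilon>0$, hypotheses of size $O(n^{1+\epsilon})$ allow learning with $O(n)$ EQs and $O(n^2/\log n)$ MQs.*

**Proof** Use the halving predictor. A candidate is described by a root and by a label and two children for each of $n$ nodes, so there are at most $(n+2)^{3n+1}$ candidates. Extend the eventual naming of $Y$ to all levels of $D_*$. The renamed target is then a candidate that is never discarded.

An MQ discards at least a $\gamma$ fraction of the candidates, so
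$$M\le(3n+1)\ln(n+2)/\gamma=O(n^{4/3}\log n).$$
A mistake inside $Y$ leaves less than a $\gamma$ fraction, so there are at most $9n+3$ such mistakes. At most $n$ mistakes enlarge $Y$. Now apply Lemma 3.

If $n$ is unknown, try the bounds $\hat n=1,2,4,\dots$ in turn. Abandon a run when no candidate remains, when $|Y|>\hat n$, or when $\sum_y|U_y|>\hat n$. Until then the above estimates hold with $\hat n$ in place of $n$. A run with $\hat n\ge n$ succeeds, so $\hat n<2n$ throughout, and the costs form a geometric sum. For the last claim take $k=\lceil\epsilon\log(\hat n+1)\rceil$. ■

### 6.2. The Polynomial-Time Learner

All constants hidden in the next three lemmas are independent of $K$ and $j$.

**Lemma 5** *The table $G_j$ has $O(nh_j^4)$ errors and asks $O(n^2/h_j)+\tilde O(n^{3/2})$ MQs in expectation.*

**Proof** Write $h=h_j$ and $B=h^3$. There are at most $3nh$ rows, each with at most $B+7$ errors. This proves the first claim.

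Take the groups of Lemma 1(3), and put each row $p$ in the group of $\nu(p)$. Call a non-landmark row *covered* if one of its experts is in its group. The coin of a row is tossed after the row is determined. So in each group, the expected number of rows preceding the first landmark is at most $h^2$. The expected number of landmarks and uncovered rows together is thus at most $3nh/h^2+O(n/B)h^2=O(n/h)$. Each costs at most $n$ MQs.

Consider a covered row $p$, with an expert $\lambda$ in its group. The total weight of the experts of $p$ never increases. Indeed, let $A$ be the voting weight. After a balanced vote, the correct voters gain at most $\delta A/2$, and the wrong voters lose at least as much. After an error, the correct voters gain less than $A/4$, and the wrong voters lose at least $A/4$.

The expert $\lambda$ can be wrong at no more than $B$ levels, which we call bad. Its weight is halved at most once per bad level. By (1), the product of all factors by which its weight increases is at most $3nh\,2^B\le n^3$.

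At every other level, $\lambda$ is always awake and correct. Those levels therefore account for $O(\delta^{-1}\log n)$ balanced votes. They account for at most 6 errors, since $(4\delta)^{-7}>n^3$. Each level causes at most one error in the row, so the row never reaches $B+7$ errors.

All remaining MQs of the row are at bad levels or at levels with an error. These are at most $B+6$ levels, each with fewer than $n/h^5$ questions in $G_j$. The covered rows together thus cost
$$3nh\left(O(\sqrt n\log n)+(B+6)\,n/h^5\right)=\tilde O(n^{3/2})+O(n^2/h).\qquad ■$$

**Lemma 6** *In one period, $P_j$ has at most $3nh_{j+1}$ errors. Apart from audits and applications of R4 that call Repair, it asks $\tilde O(n^{7/4})$ MQs in expectation.*

**Proof** There are at most $I=3nh_{j+1}$ items and $nh_{j+2}$ columns. Both numbers are $\tilde O(n)$ by (1). Every error settles an item, which proves the first claim.

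In expectation at most $\delta I$ columns are marked, at a cost of at most $I$ MQs each. Between two markings cells only grow, so at most $I/a$ cells need defaults. The defaults therefore cost $(\delta I+1)(I/a)\tilde O(n)=\tilde O(n^{7/4})$ MQs in expectation. An admission costs at most two MQs, so it remains to count the pairs $(e,q)$ such that $e$ admits $q$.

*Items without a key.* If $q$ was already an item when $e$ was settled, then it was in the cell of $e$ at that time. There are fewer than $a$ such $q$ for each $e$.

Now fix $q$, and consider the keyless items that were settled before $q$ became an item and that later admit $q$. They agree with $q$, and hence with each other, on all columns marked before $q$ became an item. When the last of them was settled, they all lay in its cell. So there are fewer than $a$ of them. Keyless items thus make at most $2Ia=\tilde O(n^{7/4})$ admissions.

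*Items with a key.* Call a default *sound* if it is correct for at least $a/3$ items of its cell when it is drawn. These items stay in the cell as long as the default is in use. Only polynomially many defaults are drawn, each from fresh samples. By Hoeffding's inequality, for large $C$ all of them are sound with probability at least $1-1/n$. There are never more than $2nI$ admissions, so the complementary event contributes $O(I)$ to the expectation.

Say that an error on a column $s$ *hits* a pair $(v,e')$, consisting of a node of $D_*$ and a present item, if $f_v$ and $f_{e'}$ agree on all previously marked columns but differ on $s$. After each hit, with probability $\delta$ the column $s$ is marked, and the pair is then never hit again. The expected total number of hits is therefore at most $(n+2)I/\delta$.

Suppose that an error on a sound default settles $e$ with key $s$. Every state $q$ that $e$ ever admits agrees with $e$ on $s$ and on all previously marked columns. At least $a/3$ items $e'$ in the cell of $e$ differ from $e$ on $s$. So this error hits all the pairs $(\nu(q),e')$. Distinct admitted states have distinct nodes $\nu(q)$, because they are leaves of one tree. The expected number of these admissions is consequently at most
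$$\frac{3(n+2)I}{\delta a}=\tilde O(n^{7/4}).\qquad ■$$

**Lemma 7** *Under (1), the predictor of Section 4.4 runs in polynomial time, receives $O(nh_{J+1}^2)$ mistakes, and asks $O(n^2/K)$ MQs in expectation.*

**Proof** By Lemmas 2 and 5 there are $O(nK^4)$ progress steps. Every audit or call of Repair makes one and sifts only at non-wide levels. Together they cost $O(nK^4)\cdot O(n/K^5+\log n)=O(n^2/K)$ MQs.

Every mistake enlarges $Y$, leads to a progress step, or causes an error in a table. There are at most $2k_1+1$ periods, so $P_j$ has $O(nh_{j+1}^2)$ errors in all. Summing these bounds and those of Lemma 5 over $j\le J$ gives $O(nh_{J+1}^2)$ mistakes.

A mistake costs $O(\log n)$ MQs for the binary search and at most one further sift. We bound the sifts according to their outcome.

- Sifts that end in a split cost at most $n\cdot n/k_1$ in total.
- A sift that reveals an error of $G_j$ is at a level outside $L_{j+1}$. These cost $O(nh_j^4)\cdot n/h_j^5$.
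- A sift that reveals an error of $P_j$ is at a level outside $L_{j+2}$. These cost $O(nh_{j+1}^2)\cdot n/h_{j+1}^5$.

Add the costs in Lemmas 5 and 6. Since $\sum_j1/h_j=O(1/K)$ and $J,k_1,K\le\log n$, the total is $O(n^2/K)+\tilde O(n^{7/4})=O(n^2/K)$.

Each application of a rule makes an entry known, settles an item, draws a default, admits a state or makes a progress step. Each of these happens polynomially often. Every weight is a product of at most $n$ rationals of $O(\log n)$ bits. The running time is therefore polynomial. ■

**Theorem 8** *ZDDs of unknown size $n$ can be learned by randomized algorithms that never err, run in expected time polynomial in $n$ and $m$, and meet either of the following sets of bounds in expectation.*

1. *For any fixed $\epsilon>0$: $O(n)$ EQs, $\epsilon n^2+O(1)$ MQs, and hypotheses of size $O(n)$, with constants depending on $\epsilon$.*
2. *$O(n\log\log n)$ EQs, $O(n^2/(\log^*n)^{1/5})=o(n^2)$ MQs, and hypotheses of size $O(n\log n)$.*

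**Proof** Combine Lemmas 3 and 7, with $k=k_{J+2}=h_{J+1}^5$. We obtain $O(nk)$ EQs, $O(n^2/K)$ expected MQs, and hypotheses of size less than $(n+1)2^k$. By (1) we have $2^k\le\log n$, so the time is polynomial.

For the first claim, let $K$ be a sufficiently large multiple of $1/\epsilon$. For the second, note that $\log^*h_{j+1}\le\log^*h_j+O(1)$, so $\log^*h_{J+2}=O(K^5)$. Hence (1) allows $K=\Theta((\log^*n)^{1/5})$.

If $n$ is unknown, double a guess $\hat n$, starting from a constant for which (1) holds. Abandon a run if $|Y|$, $\sum_y(|V_y|-1)$ or $\sum_y|U_y|$ exceeds $\hat n$. The bounds on EQs, hypothesis size and time use only these three counts, so they hold in every run. Also abandon a run if its number of MQs exceeds $C'$ times the above bound on their expectation.

A run with $\hat n>n$ is abandoned with probability at most $1/C'$, by Markov's inequality. Doubling $\hat n$ multiplies each resource bound by at most an absolute constant. For a sufficiently large absolute constant $C'$, the expected costs are therefore within a constant factor of those for known $n$. The initial guess adds only a constant. ■

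## 7. Lower Bounds

**Theorem 9** *Fix $c>0$, and let $k$ be an integer with $1\le k\le c\log n$. Suppose that a randomized learner uses only hypotheses of size at most $n2^k$, and learns every ZDD of size at most $n$ over $n$ elements with probability at least $1/2$. Then it asks $\Omega(n^2/k)$ queries in the worst case.*

**Proof** Let $n$ be large, $N=\lfloor n/4\rfloor$ and $\ell=k+4$. Choose $Q=2^b$ with $b$ odd and $n/(16\ell)<Q\le n/(4\ell)$.

*Permutations.* Cut $\alpha\in\{0,1\}^\ell$ into $d=\lceil\ell/b\rceil$ blocks of $b$ bits, padding the last with zeros. Read the blocks as elements $\alpha_1,\dots,\alpha_d$ of $\mathbb F_Q$. Define $\pi_\alpha$ by $A_0=z$, $A_i=(A_{i-1}+\alpha_i)^3$ and $\pi_\alpha(z)=A_d$. Since $b$ is odd, cubing permutes $\mathbb F_Q$, and so does $\pi_\alpha$.

If $A$ and $A'$ are monic polynomials of equal positive degree, then $A^2+AA'+A'^2$ is not constant in characteristic 2. So $A^3-A'^3$ is constant only if $A=A'$. By induction on $i$, the $i$th polynomials of two strings differ by a constant only if their first $i$ blocks coincide. Distinct strings thus give distinct polynomials, which agree on at most $\Delta=3^d$ points. The number $\Delta$ is bounded in terms of $c$.

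*Targets.* The universe has four consecutive parts, of sizes $N,\ell,\ell,N$, followed by unused elements. Write $\langle i,\alpha,\beta,j\rangle$ for the set consisting of the $i$th element of the first part, the subsets of the middle parts given by $\alpha$ and by the reversal of $\beta$, and the $j$th element of the fourth part. For $g\in\mathbb F_Q^N$, the target family is
$$\{\langle i,\alpha,\beta,j\rangle \mid \pi_\alpha(g_i)=\pi_\beta(g_j)\}.$$
In its ZDD, a chain of $N$ nodes maps $i$ to $g_i$. The next $2\ell$ levels have $Q$ nodes each and apply $\pi_\alpha$ and then $\pi_\beta^{-1}$, one bit at a time. Finally, each value $z$ leads to a chain accepting those $j$ with $g_j=z$. The size is at most $2N+2\ell Q\le n$.

*Teacher.* Choose $g$ uniformly. All indices start *hidden*. A *probe* is an evaluation of $f$ on a set $\langle i,\alpha,\beta,j\rangle$ such that $(i,\alpha)\ne(j,\beta)$ and at least one of $i,j$ is hidden. An index is *exposed*, and its value revealed, once it occurs in a positive probe or in $\theta=\lfloor Q/(2\Delta)\rfloor$ negative probes. An MQ is either a probe or has an answer that is already determined.

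While at least $N/2$ indices are hidden, the teacher answers an EQ on $H$ as follows. If $H$ rejects some $\langle i,\alpha,\alpha,i\rangle$, it returns that set, which belongs to every target. Otherwise, consider the at least $N2^{\ell-1}>n2^k+2$ prefixes $(i,\alpha)$ with $i$ hidden. By Lemma 1(2) applied to $H$, two of them, $(i,\alpha)$ and $(j,\beta)$, have the same accepted continuations in $H$. Thus $H$ accepts $\langle i,\alpha,\beta,j\rangle$. The teacher probes this set, returns it if it is negative, and otherwise repeats the search. Once fewer than $N/2$ indices are hidden, it answers in any correct way.

*Analysis.* Condition on the history of probes and revealed values, and on all coordinates of $g$ except a hidden $g_i$. Then $g_i$ is uniform on the values not excluded by negative probes. There are at least $Q-\theta\Delta\ge Q/2$ such values. So each probe is positive with conditional probability at most $2\Delta/Q\le1/2$.

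Each query therefore causes at most one negative probe and, in expectation, at most $4\Delta/Q$ positive probes. After $\tau$ queries, the expected number of exposed indices is at most
$$8\tau\Delta/Q+2\tau/\theta\le16\tau\Delta/Q.$$
Take $\tau=\lfloor NQ/(128\Delta)\rfloor=\Omega(n^2/k)$. With probability at least $3/4$, at least $N/2$ indices stay hidden, and then no EQ is answered Yes. Counting the output as one more EQ, a learner with fewer than $\tau$ queries succeeds with probability at most $1/4$ for some $g$. ■

**Proposition 10** *Let $n$ be a multiple of 4 and $m\ge3n^2$. A deterministic learner for ZDDs of size at most $n$ that asks at most $n$ EQs needs $n^2/8-O(n)$ MQs, whatever the size of its hypotheses.*

**Proof** We may assume that the learner asks at most $n^2$ MQs. Let $Z$ consist of the last $n/4$ levels. For $A\subseteq X\setminus Z$ with $|A|=3n/4$ and $g:A\to Z$, the family $\{\{i\},\{i,g(i)\}\mid i\in A\}$ has a ZDD of size at most $n$.

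The teacher keeps a family $\mathcal C$ of committed members, initially empty. It answers MQs according to $\mathcal C$, and refutes any hypothesis other than $\mathcal C$ according to $\mathcal C$ as well. When $\{i\}\in\mathcal C$ and negative answers have excluded all but one value of $g(i)$, it commits the remaining pair.

If a hypothesis equals $\mathcal C$ and $|\mathcal C|<3n/2$, the teacher commits and returns a new member. While fewer than $3n/4$ singletons are committed, this is a new singleton $\{i\}$ with $i\notin Z$ that occurs in no earlier negative singleton or pair. Afterwards it is a non-excluded pair $\{i,z\}$ for which $g(i)$ is still undetermined. All answers are consistent with some target.

The learner cannot succeed before $3n/2$ members are committed. Counting its output as an EQ, at most $n+1$ members are committed in reply to a hypothesis equal to $\mathcal C$. Each of the others needs $n/4-1$ negative answers of its own, and at most $n+1$ negative answers come from EQs. ■

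## 8. Concluding Remarks

We have shown that learning ZDDs with hypotheses of size $n^c$, for any constant $c>1$, takes $\Theta(n^2/\log n)$ queries. The saving over earlier algorithms comes from the level structure: only $k$ levels can hold $n/k$ nodes each, and leaving them unmerged enlarges the hypothesis by a factor of about $2^k$.

The optimal bound is attained by enumerating all candidates, which takes exponential time. Our polynomial-time learner also beats every quadratic bound, but its gain grows very slowly and appears only for extremely large $n$. We leave open whether $O(n^2/\log n)$ queries suffice in polynomial time. By Lemma 3, a polynomial-time predictor with $O(n)$ mistakes and $O(n^2/\log n)$ MQs would be enough.
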